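\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\title{Identification and Efficient Bayesian Inference for the\\ Attenuation Constant of a Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\HHH}{\mathbb{H}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Ab}{\mathcal{A}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ev}{ev}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\maketitle

\begin{abstract}
We study the attenuation constant $\theta$ of a homogeneous convex body, given the attenuated X-ray transform of an unknown source on a connected open piece of the boundary. In every dimension $d\ge3$ we determine exactly when $\theta$ can be recovered. For a nonzero source, $\theta$ is identified with Lipschitz stability and positive efficient information, unless the piece lies on a sphere and the source is radial about its centre. In that case every value of $\theta$ fits the data. Neither the boundary nor the source has to be smooth, and the piece may be arbitrarily small if the source stays away from the boundary. The proof rests on a consistency condition that is linear in $\theta$ and gives a closed formula for it. We deduce a Bernstein-von Mises theorem for fixed Gaussian priors, which needs no least favourable direction and no stability estimate for the source. In the plane we settle the case of the disk, and show that in other bodies a nonnegative interior source can be exceptional only if its support spans a floating body.
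\end{abstract}

\section{Introduction}

Let $\Omega\subset\RR^d$ be a known bounded open convex set, let $\Sp$ be the unit sphere, and let $\Sigma$ be a nonempty, connected, relatively open subset of $\partial\Omega$. A source $f\in L^2(\Omega)$, extended by zero, emits radiation that is absorbed in $\Omega$ at a constant rate $\theta$. The intensity leaving $y\in\partial\Omega$ in the direction $\omega\in\Sp$ is
\begin{align}\label{eq:K}
	K_\theta f(y,\omega)=\int_0^\infty f(y-t\omega)e^{-\theta t}\,dt.
\end{align}
Detectors on $\Sigma$ record
\begin{align}\label{eq:obs}
	X^{(n)}=K_\theta f+\frac1{\sqrt n}\dot W,
\end{align}
with $\dot W$ Gaussian white noise. Both $\theta$ and $f$ are unknown. The question is at which true pairs $(\theta_0,f_0)$ the constant $\theta_0$ can be estimated at the rate $\sqrt n$, and whether a posterior distribution does so efficiently.

Our main result, Theorem \ref{thm:main}, classifies these pairs for $d\ge3$. Apart from $f_0=0$ the only obstruction is spherical symmetry: $\Sigma$ lies on a sphere and $f_0$ is radial about its centre. For instance, one open piece of a face of a cube determines $\theta_0$ for every nonzero source inside the cube. Outside the exceptional case the marginal posterior of $\theta$ satisfies the Bernstein-von Mises (BvM) theorem (Corollary \ref{cor:bvm}).

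The question comes from Magra and van der Vaart \cite{MV}, who continue a line of semi-parametric BvM theorems for Gaussian priors \cite{castillo,MVZ,MMV}. They treat the disk with full data and an attenuation $i\theta\chi$, where $\chi$ is a smooth cut-off. Their theorem assumes that the true pair is identifiable and has positive efficient information \cite[Condition 5.3]{MV}. They expect this for generic pairs and leave its characterisation open. Their argument also uses a smooth least favourable direction and a H\"older stability estimate for $f$. We cannot rely on either, because for small $\Sigma$ the recovery of $f$ is a limited angle problem.

Without noise, the question is a case of the identification problem of emission tomography. The closest earlier results are those of Hertle \cite{hertle} and Solmon \cite{solmon}, who showed that the exponential Radon transform determines its exponent exactly when the source is not radial. The transform \eqref{eq:K} is the exponential transform multiplied by $e^{-\theta y\cdot\omega}$. This factor cannot be divided out when $\theta$ is unknown. It brings in the shape of $\Omega$ and changes the answer, since a radial source in a non-spherical body does determine $\theta$. For variable attenuation in the plane, Stefanov \cite{stefanov} proved local uniqueness near generic pairs under a non-trapping condition, and non-uniqueness for radial pairs. Bukhgeim \cite{bukhgeim} outlined a reconstruction for homogeneous star-shaped domains. Piecewise constant attenuations are recovered from singularities of the data in \cite{HR,HHHJR}, under non-cancellation conditions. These works allow more general attenuations than we do, but give sufficient conditions only. Estimating attenuation from consistency conditions is an idea of Natterer \cite{natterer}; see \cite{mennessier} for its use with the exponential transform.

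We start from John's equation \cite{john}, of which versions for the exponential transform are known (see \cite{AEK}). The new observation is that on the boundary of the body it becomes an identity that is \emph{linear} in $\theta$. The identity determines $\theta$ unless the radiation at each point of $\Sigma$ is symmetric about the normal. In that case it turns into a system of Cauchy-Riemann equations on $\Sigma$, which forces $\Sigma$ to be smooth and umbilical. Umbilicity was derived from a different condition on X-ray data, for smooth strictly convex domains, by Ilmavirta and Paternain \cite{IP}.

Section \ref{sec:main} contains the classification and Section \ref{sec:bvm} the BvM theorems. Section \ref{sec:plane} treats the plane, where our results are complete for the disk and partial for other bodies. The longer proofs are collected in Section \ref{sec:proofs}.

\section{Main Results}\label{sec:main}

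\subsection{Identifiability and Information}

We write $dy$ for surface measure on $\partial\Omega$ and $\nu$ for the outer unit normal, which exists almost everywhere. The set of observed rays
\[\Gamma:=\{(y,\omega)\in\Sigma\times\Sp:\ y-t\omega\in\Omega\text{ for some }t>0\}\]
is open in $\Sigma\times\Sp$. For almost every $y$ its fibre is the hemisphere $\omega\cdot\nu(y)>0$, and by convexity $\omega\cdot\nu$ is bounded away from zero on compact subsets of $\Gamma$. The function $K_\theta f$ vanishes on the rest of $\Sigma\times\Sp$. The noise in \eqref{eq:obs} is the iso-Gaussian process of
\[H_2:=L^2\bigl(\Gamma,(\omega\cdot\nu)\,dy\,d\omega\bigr).\]
The substitution $x=y-t\omega$ has Jacobian $\omega\cdot\nu$. It shows that $K_\theta:L^2(\Omega)\to H_2$ is bounded and is an entire function of $\theta$, whose derivative we denote by $\dot K_\theta$. In the deterministic statements $\theta$ and $f$ may be complex, so that imaginary attenuation is included. The efficient information for $\theta$ is
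\[\tilde i_{\theta_0,f_0}:=\inf_g\|\dot K_{\theta_0}f_0+K_{\theta_0}g\|_{H_2}^2.\]

\begin{defn}
The pair $(\theta_0,f_0)$ is \emph{separated on} $\Theta$ if there is $c>0$ such that
\begin{align}\label{eq:sep}
	\|K_\theta f-K_{\theta_0}f_0\|_{H_2}\ge c|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta\text{ and all }f.
\end{align}
It is \emph{confounded} if $K_{\theta_0}f_0$ is in the range of every $K_\theta$ and $\dot K_{\theta_0}f_0$ is in the range of $K_{\theta_0}$.
\end{defn}

There is no a priori bound on $f$ in \eqref{eq:sep}. Separation implies that $\theta_0$ is identifiable within $\Theta$. If $\theta_0$ is a limit point of $\Theta$, it also gives $\tilde i_{\theta_0,f_0}\ge c^2$, on taking $f=f_0+(\theta-\theta_0)g$ and letting $\theta\to\theta_0$. At a confounded pair the data exclude no value of $\theta$, and $\tilde i_{\theta_0,f_0}=0$.

Once $\theta$ is known the source is determined, by the following standard fact.

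\begin{lemma}\label{lem:inj}
Let $d\ge2$ and $f\in L^2(\Omega)$. Assume that $\Sigma=\partial\Omega$ or that $f$ has compact support in $\Omega$. If $K_\theta f=0$ in $H_2$ for some $\theta\in\CC$, then $f=0$.
\end{lemma}

\subsection{The Exceptional Sources}

We call $f_0$ \emph{concentric with} $\Sigma$ if there is a point $x_0$ such that $\Sigma$ lies on a sphere centred at $x_0$ and $f_0$, extended by zero, is a function of $|x-x_0|$.

\begin{thm}\label{thm:main}
Let $d\ge3$, $\theta_0\in\CC$ and $0\ne f_0\in L^2(\Omega)$. Assume that $\Sigma=\partial\Omega$ or that $f_0$ has compact support in $\Omega$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
	\item If $f_0$ is not concentric with $\Sigma$, then $(\theta_0,f_0)$ is separated on every compact $\Theta\subset\CC$.
	\item If $f_0$ is concentric with $\Sigma$, then $(\theta_0,f_0)$ is confounded.
\end{enumerate}
\end{thm}

Thus identifiability, positive information and Lipschitz stability are equivalent in this model, and they do not depend on $\theta_0$. We derive the theorem from three statements, proved in Section \ref{sec:proofs}.

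Let $\alpha$ be a real alternating $3$-form on $\RR^d$, extended trilinearly to $\CC^d$. On functions of $(x,\omega)\in\RR^d\times\Sp$ define, for $v\in\RR^d$,
\[T:=\omega\cdot\nabla_x,\qquad L_v:=\alpha(v,\omega,\nabla_\omega),\qquad Q:=\sum_{i=1}^d\partial_{x_i}L_{e_i}.\]
The operator $L_v$ is an infinitesimal rotation of $\Sp$ that fixes $v$. For $v\neq0$ every such infinitesimal rotation arises from some $\alpha$, namely a multiple of the wedge product of $v$ with its $2$-form. The operator $Q$ is John's operator.

\begin{prop}[A linear consistency condition]\label{prop:identity}
For all $\theta\in\CC$, $f\in L^2(\Omega)$ and $\psi\in C^\infty(\RR^d\times\Sp)$, the function $K_\theta f$ is integrable for $dy\,d\omega$ on $\partial\Omega\times\Sp$, and
\begin{align}\label{eq:identity}
	\int_{\partial\Omega}\int_\Sp K_\theta f\,\bigl[(\omega\cdot\nu)\,Q\psi+L_\nu(\theta-T)\psi\bigr]\,d\omega\,dy=0.
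\end{align}
\end{prop}

\begin{prop}[Rigidity]\label{prop:rigid}
Let $d\ge3$, $\theta\in\CC$ and $f\in L^2(\Omega)$. Suppose that $K_\theta f\ne0$ in $H_2$, and that $K_\theta f(y,\omega)=F(y,\omega\cdot\nu(y))$ almost everywhere on $\Sigma\times\Sp$. Then $\Sigma$ lies on a sphere or a hyperplane, and $F$ does not depend on $y$.
\end{prop}

The third statement is a form of the radial non-uniqueness found in \cite{solmon,stefanov}. For later use we include a profile $\chi(x)=\chi_0(|x|^2)$ on the unit ball, with $\chi_0\in C^\infty[0,1]$ real, and put
\begin{align}\label{eq:Kchi}
	K^\chi_\theta f(y,\omega):=\int_0^\infty f(y-t\omega)\exp\Bigl(-\theta\int_0^t\chi(y-s\omega)\,ds\Bigr)dt.
\end{align}

\begin{lemma}\label{lem:radial}
Let $\Omega$ be the unit ball in $\RR^d$, $d\ge2$, and let $f_0\in L^2(\Omega)$ be radial. For all $\theta,\theta_0\in\CC$ there are radial $f,g\in L^2(\Omega)$, supported in the convex hull of $\supp f_0$, with $K^\chi_\theta f=K^\chi_{\theta_0}f_0$ and $K^\chi_{\theta_0}g=\dot K^\chi_{\theta_0}f_0$ on $\partial\Omega\times\Sp$. They are real if $\theta,\theta_0$ and $f_0$ are.
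\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call a real $\psi\in C^\infty(\RR^d\times\Sp)$ \emph{admissible} if its support meets $\partial\Omega\times\Sp$ in a compact subset of $\Gamma$. The functions
\[a_\psi:=Q\psi-\frac{L_\nu T\psi}{\omega\cdot\nu},\qquad b_\psi:=\frac{L_\nu\psi}{\omega\cdot\nu}\]
are then bounded on $\Gamma$, and \eqref{eq:identity} reads
\begin{align}\label{eq:pencil}
	\ip{K_\theta f}{a_\psi}+\theta\ip{K_\theta f}{b_\psi}=0\qquad\text{for all }\theta\text{ and }f.
\end{align}
Put $G:=K_{\theta_0}f_0$. Applying \eqref{eq:pencil} to both pairs gives
\[(\theta-\theta_0)\ip{G}{b_\psi}=\ip{G-K_\theta f}{a_\psi}+\theta\ip{G-K_\theta f}{b_\psi}.\]
If $\ip{G}{b_\psi}\ne0$ for some $\alpha$ and some admissible $\psi$, this proves \eqref{eq:sep} on every compact $\Theta$. For (i) it is therefore enough to assume that all these numbers vanish, and to show that $f_0$ is concentric with $\Sigma$.

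Cover $\Gamma$ by countably many open products $(U\cap\partial\Omega)\times V$ with compact closure in $\Gamma$. Take $\psi=\rho(x)\beta(\omega)$, with $\rho\in C_c^\infty(U)$ arbitrary and $\beta$ in a countable $C^1$-dense subset of $C_c^\infty(V)$, and let $\alpha$ run through a basis. For almost every $y\in\Sigma$ we find that $G(y,\cdot)$ is annihilated, as a distribution on the hemisphere $\omega\cdot\nu(y)>0$, by all infinitesimal rotations fixing $\nu(y)$. As $d\ge3$, these generate a group that is transitive on each parallel. Since $G(y,\cdot)$ vanishes off the hemisphere, it is a function of $\omega\cdot\nu(y)$. Also $G\ne0$ by Lemma \ref{lem:inj}. By Proposition \ref{prop:rigid}, $\Sigma$ lies on a sphere or hyperplane $\Sigma^*$, and $G(y,\omega)=F(\omega\cdot\nu(y))$.

If $\Sigma=\partial\Omega$, then $\Omega$ is a ball, and $f_0\circ R$ has the same data as $f_0$ for every rotation $R$ about its centre. So $f_0$ is radial by Lemma \ref{lem:inj}. Otherwise fix a nonempty connected open $\Sigma'$ with compact closure in $\Sigma$. For every rigid motion $R$ that preserves $\Sigma^*$ and is close to the identity, $f_0\circ R-f_0$ has compact support in $\Omega$ and zero data on $\Sigma'$. Hence $f_0\circ R=f_0$ by Lemma \ref{lem:inj}. If $\Sigma^*$ were a hyperplane, $f_0$ would be invariant under a translation, and thus zero. So $\Sigma^*$ is a sphere. The motions $R$ generate all rotations about its centre, and $f_0$ is radial. This proves (i).

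In case (ii) the convex hull of $\supp f_0$ is a ball about $x_0$ contained in $\overline\Omega$. It therefore lies in the closed ball $B$ about $x_0$ whose boundary contains $\Sigma$. For sources supported in this hull and $y\in\Sigma$, formula \eqref{eq:K} is the same for $\Omega$ and for $B$. After scaling, Lemma \ref{lem:radial} with $\chi=1$ applies.
\end{proof}

In case (i) the proof gives the reconstruction formula
\[\theta_0=-\frac{\ip{K_{\theta_0}f_0}{a_\psi}}{\ip{K_{\theta_0}f_0}{b_\psi}},\]
and shows that the denominator is nonzero for some $\alpha$ and $\psi$. For such a choice and real parameters, replacing $K_{\theta_0}f_0$ by $X^{(n)}$ gives a $\sqrt n$-consistent estimator, without any smoothness of $f_0$. Moreover $\sqrt n\ip{X^{(n)}}{a_\psi+\theta_0b_\psi}$ is exactly $N(0,\|a_\psi+\theta_0b_\psi\|^2)$ for every source and every $n$, so Fieller's method \cite{fieller} yields finite sample confidence sets.

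\section{Gaussian Process Priors without Re-scaling}\label{sec:bvm}

\subsection{A BvM under Separation}

In this subsection $K_\theta:H_1\to H_2$ is any family of bounded operators between real separable Hilbert spaces that is continuously differentiable in operator norm on a compact interval $\Theta$. We observe \eqref{eq:obs} and use the prior $\Pi=\pi_\theta\times\pi_f$. Let $\mathsf P$ be the orthogonal projection onto $\ker K_{\theta_0}^*$ and put $\tilde\ell:=\mathsf P\dot K_{\theta_0}f_0$, so that $\tilde i_{\theta_0,f_0}=\|\tilde\ell\|^2$. We say that \emph{the BvM holds at $(\theta_0,f_0)$} if $\tilde i_{\theta_0,f_0}>0$ and, in probability under this pair,
\[\Bigl\|\Pi(\theta\in\cdot\mid X^{(n)})-N\Bigl(\theta_0+\frac{\langle\dot W,\tilde\ell\rangle}{\sqrt n\,\tilde i_{\theta_0,f_0}},\frac1{n\,\tilde i_{\theta_0,f_0}}\Bigr)\Bigr\|_{\mathrm{TV}}\to0.\]

\begin{thm}\label{thm:bvm}
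Let $\pi_\theta$ have a continuous positive density on $\Theta$. Let $\pi_f=N(0,\Lambda)$ be a Gaussian measure on $H_1$ with $\Lambda$ injective, such that $\theta\mapsto K_\theta\Lambda^{1/2}$ is continuously differentiable in trace norm. Let $\theta_0$ be an interior point of $\Theta$ with $K_{\theta_0}$ injective, and let $f_0$ belong to the reproducing kernel Hilbert space $\HHH=\Lambda^{1/2}H_1$. If $(\theta_0,f_0)$ is separated on $\Theta$, then the BvM holds at $(\theta_0,f_0)$.
\end{thm}

The trace norm condition holds whenever $\Lambda^{1/2}$ is of trace class. In contrast with \cite[Theorem 3.5]{MV}, the prior does not depend on $n$, no contraction rate enters, and a least favourable direction need not exist. The price is that \eqref{eq:sep} is required for all $f$, not only on balls. This is what Theorem \ref{thm:main} provides.

\subsection{BvM for the Attenuation Constant}

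Let $D\subset\Omega$ be an open convex set carrying the sources, and let $H_1$ be the real space $L^2(D)$. Let $\pi_f$ be the law of $\sum_j\sigma_jZ_j\phi_j$, where $(\phi_j)$ is an orthonormal basis of $H_1$, the $Z_j$ are independent standard normal variables, $\sigma_j>0$ and $\sum_j\sigma_j<\infty$. An example is a Mat\'ern prior with $\HHH=H^\gamma(D)$ and $\gamma>d$.

\begin{cor}\label{cor:bvm}
Let $d\ge3$, and assume that $\Sigma=\partial\Omega$ or $\overline D\subset\Omega$. Let $\pi_\theta$ have a continuous positive density on a compact interval $\Theta\subset\RR$ with interior point $\theta_0$, and let $0\ne f_0\in\HHH$. Then the BvM holds at $(\theta_0,f_0)$ if and only if $f_0$ is not concentric with $\Sigma$. In the concentric case, for every $\theta\in\Theta$ there is $f\in H_1$ such that $(\theta,f)$ and $(\theta_0,f_0)$ give the same law of $X^{(n)}$ for all $n$.
\end{cor}

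\begin{proof}
If $f_0$ is not concentric, combine Lemma \ref{lem:inj} with Theorems \ref{thm:main} and \ref{thm:bvm}. If it is, the functions from Lemma \ref{lem:radial} are real and supported in $\overline D$. The pair is then confounded within $H_1$, and $\tilde i_{\theta_0,f_0}=0$.
\end{proof}

\section{Application to Planar X-ray Transforms}\label{sec:plane}

There are no $3$-forms in the plane, so Proposition \ref{prop:identity} is void. With full data one can use nonlocal consistency conditions instead. Throughout this section $d=2$ and $\Sigma=\partial\Omega$.

\begin{prop}\label{prop:disk}
Let $\Omega$ be the unit disk. The operators $K_\theta^\chi$ in \eqref{eq:Kchi} are injective. If $\theta_0\in\CC$, and $f_0\in L^2(\Omega)$ is not radial, and $\chi$ has no zero on $\supp f_0$, then $(\theta_0,f_0)$ is separated for this family on every compact $\Theta\subset\CC$.
\end{prop}

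With Lemma \ref{lem:radial} this is the analogue of Solmon's theorem for \eqref{eq:Kchi}. The operator in \cite{MV} is $K^\chi_{i\theta}$ with the rays reversed, and there $\chi=1$ on $\supp f_0$. So for a radial cut-off, Condition 5.3 of \cite{MV} holds at every non-radial source, while the information vanishes at every radial one.

\begin{prop}\label{prop:float}
Let $\Omega\subset\RR^2$ be any bounded open convex set, and let $K_\theta$ be as in \eqref{eq:K}. Let $\theta_0\in\RR$, and let $0\ne f_0\in L^2(\Omega)$ be nonnegative with compact support in $\Omega$. Then $(\theta_0,f_0)$ is separated on every compact $\Theta\subset\RR$, unless all supporting lines of the convex hull of $\supp f_0$ cut off the same area from $\Omega$.
\end{prop}

The convex sets with the last property are Dupin's floating bodies of $\Omega$, and there is at most one for each value of the area. Their boundaries play a role similar to the trapped rays in \cite{stefanov}. Whenever one of the two propositions gives separation, Theorem \ref{thm:bvm} gives the BvM for $f_0\in\HHH$. We do not know whether a planar body other than a disk carries a nonzero exceptional source, and we do not treat non-radial cut-offs.

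\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:inj}}

Let $\ell(x,\omega)$ be the distance from $x\in\Omega$ to $\partial\Omega$ in the direction $\omega$. It is continuous on $\Omega\times\Sp$. For $\zeta\in\CC^d$, the substitution $x=y-t\omega$ gives
\begin{align}\label{eq:laplace}
	\int_{\partial\Omega}e^{\zeta\cdot y}K_\theta f(y,\omega)\,(\omega\cdot\nu)\,dy=\int_\Omega f(x)\,e^{\zeta\cdot x}e^{(\zeta\cdot\omega-\theta)\ell(x,\omega)}\,dx.
\end{align}
If $\Sigma=\partial\Omega$, the entire function $\zeta\mapsto\int fe^{\zeta\cdot x}dx$ therefore vanishes on the hyperplane $\zeta\cdot\omega=\theta$ for almost every $\omega$. These are infinitely many hyperplanes meeting a bounded set, so $f=0$.

Now let $f$ be supported in a compact convex set $C\subset\Omega$, and define
\begin{align}\label{eq:u}
	u(x,\omega):=\int_0^\infty f(x-t\omega)e^{-\theta t}\,dt,\qquad x\in\RR^d.
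\end{align}
By continuity of $\ell$, a point of $\Sigma$ has a neighbourhood $U\subset\RR^d\setminus C$ such that every ray from $C$ through $U$ leaves $\Omega$ through $\Sigma$. Along such a ray, beyond $C$, $u$ is a multiple of $K_\theta f$ at the exit point. Hence $u=0$ almost everywhere on $U\times\Sp$. For every polynomial $Y$, the function
\[\int_\Sp u(x,\omega)Y(\omega)\,d\omega=\int_Cf(z)\frac{e^{-\theta|x-z|}}{|x-z|^{d-1}}\,Y\Bigl(\frac{x-z}{|x-z|}\Bigr)dz\]
is real analytic on the connected set $\RR^d\setminus C$, so it vanishes there. Thus $K_\theta f=0$ on $\partial\Omega\times\Sp$, and the first case applies.

\subsection{Proof of Proposition \ref{prop:identity}}

In polar coordinates about $y$,
\[\int_{\partial\Omega}\int_\Sp|K_\theta f|\,d\omega\,dy\lesssim\int_\Omega|f(x)|\int_{\partial\Omega}|x-y|^{1-d}\,dy\,dx.\]
By convexity the part of $\partial\Omega$ in a ball of radius $r$ has area $O(r^{d-1})$. The inner integral on the right is therefore $O(1+|\log\operatorname{dist}(x,\partial\Omega)|)$. This bound is in $L^2(\Omega)$, since the points within distance $r$ of $\partial\Omega$ have volume $O(r)$. So $K_\theta$ is bounded from $L^2(\Omega)$ to $L^1(dy\,d\omega)$, and it suffices to prove \eqref{eq:identity} for $f\in C_c^\infty(\Omega)$.

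The function $u$ in \eqref{eq:u} is then smooth, equals $K_\theta f$ on $\partial\Omega\times\Sp$, and satisfies $(T+\theta)u=f$. Since $\alpha$ is alternating, $\sum_{i,j}\alpha(e_i,\omega,e_j)\partial_{x_i}\partial_{x_j}=0$. This operator is $QT-TQ$, so $Q$ commutes with $T$. For the same reason
\[Qu=-\int_0^\infty te^{-\theta t}\sum_{i,j}\alpha(e_i,\omega,e_j)(\partial_i\partial_jf)(x-t\omega)\,dt=0.\]
Each $L_{e_i}$ is skew-symmetric on $\Sp$. Integrating by parts in $\omega$ and then in $x$, we get for every smooth $\varphi$
\[0=\int_\Omega\int_\Sp(Qu)\,\varphi=-\int_{\partial\Omega}\int_\Sp u\,L_\nu\varphi+\int_\Omega\int_\Sp u\,Q\varphi.\]
For $\varphi=(\theta-T)\psi$ the last term equals
\[\int_\Omega\int_\Sp u\,(\theta-T)Q\psi=\int_\Omega f\int_\Sp Q\psi-\int_{\partial\Omega}\int_\Sp(\omega\cdot\nu)\,u\,Q\psi.\]
As $\int_\Sp Q\psi\,d\omega=0$, the two displays give \eqref{eq:identity}.

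\subsection{Proof of Proposition \ref{prop:rigid}}

Let $\Ha_k$ be the space of complex spherical harmonics of degree $k$, and let $p_k$ be the corresponding Gegenbauer polynomial with $p_k(1)=1$. Write $\ev_\omega\in\Ha_k^*$ for evaluation at $\omega$. We use the following classical facts, valid for $d\ge3$ and $k\ge1$ (see e.g.\ \cite{DX}). The space $\Ha_k$ is irreducible under $SO(d)$, and it contains $(\eta\cdot\omega)^k$ whenever $\eta\in\CC^d$ and $\eta\cdot\eta=0$. The inner product of $\ev_\omega$ and $\ev_{\omega'}$ is a positive constant times $p_k(\omega\cdot\omega')$. Finally $|p_k|<1$ on $(-1,1)$ and $p_k'(1)>0$. Consequently $\omega\mapsto[\ev_\omega]$ is a smooth embedding of $\Sp/\{\pm1\}$ into the projective space of $\Ha_k^*$.

\medskip\noindent\emph{Step 1: closed forms on $\Sigma$.}
Put $G:=K_\theta f$ and
\[c_k(y):=\int_\Sp G(y,\omega)\,(\omega\cdot\nu)\,p_k(\omega\cdot\nu)\,d\omega,\]
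which is in $L^1(\Sigma)$. The Funk-Hecke formula gives
\[\int_\Sp G(y,\omega)\,(\omega\cdot\nu)\,Y(\omega)\,d\omega=c_k(y)Y(\nu(y)),\qquad Y\in\Ha_k.\]
Fix $k\ge2$, put $m:=k-1$, and let $\eta\cdot\eta=0$. Apply \eqref{eq:identity} to $\psi=\rho(x)(\eta\cdot\omega)^k$, where $\supp\rho\cap\partial\Omega\subset\Sigma$. The term with $L_\nu$ integrates to zero over $\Sp$, because $G(y,\cdot)$ is invariant under the rotations fixing $\nu(y)$. The function $Q\psi=k(\eta\cdot\omega)^m\alpha(\nabla\rho,\omega,\eta)$ belongs to $\Ha_k$ for each $x$, since rotations preserve $\Ha_k$. Therefore
\begin{align}\label{eq:weak}
	\int_\Sigma h_\eta\,\alpha(\nabla\rho,\nu,\eta)\,dy=0,\qquad h_\eta:=c_k\,(\eta\cdot\nu)^m.
\end{align}

Fix $y_0\in\Sigma$ and an orthonormal frame $e_1,\dots,e_d$ with $(y_0,e_d)\in\Gamma$. Near $y_0$ the boundary is a Lipschitz graph $x_d=\varphi(x')$, and $\nu\,dy=(-\nabla\varphi,1)\,dx'$. Put $z(x'):=\eta\cdot(x',\varphi(x'))$. Take $\alpha=dx_j\wedge dx_l\wedge dx_d$ with $j,l<d$, and let $\rho$ depend only on $x'$ near the graph. Expanding the determinant gives
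\[\alpha(\nabla\rho,\nu,\eta)\,dy=(\partial_jz\,\partial_l\rho-\partial_lz\,\partial_j\rho)\,dx'.\]
So \eqref{eq:weak} says that, in the sense of distributions in $x'$,
\begin{align}\label{eq:closed}
	d(h_\eta\,dz)=0.
\end{align}

\noindent\emph{Step 2: regularity.}
Choose $\eta=e_1+ie_2$. As $d\ge3$, the function $z=x_1+ix_2$ does not involve $\varphi$, and \eqref{eq:closed} gives
\[\partial_2h_\eta=i\,\partial_1h_\eta,\qquad\partial_jh_\eta=0\quad(3\le j<d).\]
By Weyl's lemma $h_\eta$ agrees almost everywhere with a smooth function of $x'$. Near $y_0$ it is thus the restriction to $\Sigma$ of a smooth function on $\RR^d$.

The condition $(y_0,e_d)\in\Gamma$ is open. So the same holds for $h_{R\eta}$, for all $R$ near the identity of $SO(d)$. The corresponding polynomials $(R\eta\cdot\omega)^m$ span $\Ha_m$. Indeed, a linear functional that vanishes on them vanishes for all $R\in SO(d)$ by analyticity, and is zero by irreducibility. Choosing a basis among them, we see that
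\[\Phi(y):=c_k(y)\ev_{\nu(y)}\in\Ha_m^*\]
agrees almost everywhere near $y_0$ with the restriction of a smooth function on $\RR^d$. Since $y_0$ was arbitrary, $\Phi$ has a continuous version on $\Sigma$, which we use from now on.

Suppose that $\Phi(y_0)\ne0$. Near $y_0$ the normal stays in a compact subset of the hemisphere $\omega_d>0$, and $[\Phi]=[\ev_\nu]$ almost everywhere. The embedding of this hemisphere has a smooth left inverse on a neighbourhood of its image. Composing it with $[\Phi]$ gives a smooth map $N=(N',N_d)$ on a neighbourhood of $y_0$ in $\RR^d$, with $N_d>0$ and $N=\nu$ almost everywhere on $\Sigma$. Hence
\[\nabla\varphi(x')=-(N'/N_d)(x',\varphi(x'))\]
almost everywhere. It follows that $\varphi$ is $C^1$, and by induction $C^\infty$. Then $\nu$ and $c_k$ are also smooth near $y_0$.

\medskip\noindent\emph{Step 3: umbilicity.}
Still assuming $\Phi(y_0)\ne0$, choose the frame with $e_d=\nu(y_0)$, so that $\nabla\varphi=0$ at $y_0$. Let $e$ be a unit tangent vector and take $\eta=e+ie_d$. At $y_0$ we have $\nabla z=e$, $\eta\cdot\nu=i$ and $\nabla(\eta\cdot\nu)=-(\nabla^2\varphi)e$. Equation \eqref{eq:closed} now holds classically, and at $y_0$ it reads
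\[\bigl(i\nabla c_k-m\,c_k\,(\nabla^2\varphi)e\bigr)\wedge e=0.\]
Replacing $e$ by $-e$ shows that $\nabla c_k\wedge e=0$ and $(\nabla^2\varphi)e\wedge e=0$ separately. The tangent space has dimension at least two and $e$ is arbitrary. So $\nabla c_k(y_0)=0$, and $y_0$ is an umbilic.

Since $|\ev_\omega|$ is constant, $|\Phi|$ is locally constant on $\{\Phi\ne0\}$. Each set $\{|\Phi|=r\}$ with $r>0$ is therefore open and closed in the connected set $\Sigma$. We conclude for every $k\ge2$ that $c_k$ is constant on $\Sigma$, and that $\Sigma$ is smooth and totally umbilical if this constant is not zero.

\medskip\noindent\emph{Step 4: conclusion.}
Up to normalisation, the $c_k(y)$ are the Gegenbauer coefficients of $\mu\mapsto\mu F(y,\mu)$ on $(-1,1)$, and this function vanishes for $\mu<0$. Such a function is determined by its coefficients with $k\ge2$, because an affine function that vanishes on $(-1,0)$ is zero. Hence $F$ does not depend on $y$. Since $G\ne0$, some $c_k$ with $k\ge2$ is nonzero. Thus $\Sigma$ is a smooth, connected, totally umbilical hypersurface of dimension at least two, and so lies on a sphere or a hyperplane.

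\subsection{Proof of Lemma \ref{lem:radial}}\label{sec:abel}

Consider a chord at distance $p$ from the origin and put $\sigma:=1-p^2$. The point $x$ at signed distance $t$ from its midpoint has $s:=1-|x|^2=\sigma-t^2$. Let
\[\tau(\sigma,t):=\int_0^t\chi_0(1-\sigma+r^2)\,dr,\qquad\tau_*(\sigma):=\tau(\sigma,\sqrt\sigma).\]
Then $\tau/t$ is a smooth function of $(\sigma,s)$, and $|\tau_*'(\sigma)|\lesssim\sigma^{-1/2}$. Write
\[\Ab_kF(\sigma):=\int_0^\sigma\frac{k(\sigma,s)}{\sqrt{\sigma-s}}F(s)\,ds,\qquad\Ab:=\Ab_1.\]
We have $\Ab^2F(\sigma)=\pi\int_0^\sigma F$, so $\Ab$ is injective. The operator $\Ab\Ab_k$ has kernel $\pi\bar k$, where
\[\bar k(\sigma,s):=\frac1\pi\int_0^1\frac{k(s+z(\sigma-s),s)}{\sqrt{z(1-z)}}\,dz.\]
If $k$ is continuous and $|\partial_\sigma k|\lesssim\sigma^{-1/2}$, then $|\partial_\sigma\bar k|\lesssim\sigma^{-1/2}$ too, because $s+z(\sigma-s)\ge z\sigma$. Differentiating $\Ab\Ab_kF$ then gives
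\begin{align}\label{eq:abel}
	\Ab_k=\Ab M_k,\qquad M_kF(\sigma):=k(\sigma,\sigma)F(\sigma)+\int_0^\sigma\partial_\sigma\bar k(\sigma,s)F(s)\,ds.
\end{align}

Radial functions $f(x)=F(1-|x|^2)$ in $L^2(\Omega)$ correspond to $F\in L^2(w\,ds)$, with $w(s)=(1-s)^{d/2-1}$. The integral operator in \eqref{eq:abel} is Hilbert-Schmidt on this space, since
\[\int_0^1\int_0^\sigma\frac{w(\sigma)}{\sigma\,w(s)}\,ds\,d\sigma\le1.\]
Hilbert-Schmidt Volterra operators are quasinilpotent. So $M_k$ is bounded, and it is invertible by a Neumann series if $k$ has no zero on the diagonal. Both $M_k$ and its inverse preserve vanishing on an interval $[0,s_0]$.

For radial $f$ we have $K_\theta^\chi f=\Ab_{k_\theta}F$ with $k_\theta=e^{-\theta\tau_*(\sigma)}\cosh(\theta\tau)$. The kernels $k_\theta$ and $\dot k_\theta=\partial_\theta k_\theta$ satisfy the bound above, and $k_\theta(\sigma,\sigma)\ne0$. If $F_0$ is the profile of $f_0$, the required functions have the profiles $M_{k_\theta}^{-1}M_{k_{\theta_0}}F_0$ and $M_{k_{\theta_0}}^{-1}M_{\dot k_{\theta_0}}F_0$.

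\subsection{Proof of Theorem \ref{thm:bvm}}

Given $\theta$ the model is conjugate, so $f$ can be integrated out. Write $A_\theta:=K_\theta\Lambda^{1/2}$, $A:=A_{\theta_0}$ and $f_0=\Lambda^{1/2}u_0$. The operator $A$ is injective and $\ker A^*=\ker K_{\theta_0}^*$. For $h\in I_n:=\sqrt n(\Theta-\theta_0)$ and $\theta=\theta_0+h/\sqrt n$ put
\[B_h:=\sqrt nA_\theta,\qquad R_h:=(I+B_hB_h^*)^{-1},\qquad S_h:=(I+B_h^*B_h)^{-1},\qquad C_h:=B_h^*R_h.\]
The last three operators have norm at most one, and $\partial_hB_h=\dot A_\theta$.

For an operator $J$ of trace class, the singular value decomposition defines $\langle\dot W,J\dot W\rangle$, with $\mathbb E|\langle\dot W,J\dot W\rangle|\le\|J\|_1$. We have $Z:=\sqrt nX^{(n)}=b+\dot W$ with $b:=B_0u_0$. In the singular basis of $B_h$, the marginal likelihood is computed to be
\[m_n(h)=\det(I+B_h^*B_h)^{-1/2}\exp\bigl(\tfrac12\ip{Z}{(I-R_h)Z}\bigr).\]
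Therefore
\begin{align}\label{eq:marginal}
	-2\log\frac{m_n(h)}{m_n(0)}=D_n(h)+U_n(h)+2V_n(h)+F_n(h)-F_n(0),
\end{align}
where
\begin{align*}
	D_n(h)&:=\log\frac{\det(I+B_h^*B_h)}{\det(I+B_0^*B_0)},&U_n(h)&:=\langle\dot W,(R_h-R_0)\dot W\rangle,\\
	V_n(h)&:=\langle\dot W,(R_h-R_0)b\rangle,&F_n(h)&:=\ip{b}{R_hb}=\|R_hb\|^2+\|C_hb\|^2.
\end{align*}
Differentiation gives
\begin{align}\label{eq:deriv}
	D_n'(h)=2\tr(\dot A_\theta C_h),\qquad\partial_hR_h=-R_h\dot A_\theta C_h-(R_h\dot A_\theta C_h)^*.
\end{align}
We use the versions of $U_n$ and $V_n$ obtained by integrating their derivatives. By Fubini's theorem this does not change the posterior. With $d_h:=(B_h-B_0)u_0$ we also have
\begin{align}\label{eq:Rb}
	R_hb=C_h^*u_0-R_hd_h,\qquad C_hb=u_0-S_hu_0-C_hd_h.
\end{align}

\noindent\emph{Step 1: limits of the resolvents.}
We claim that for fixed $h$, in the strong operator topology,
\begin{align}\label{eq:strong}
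	R_h\to\mathsf P,\qquad S_h\to0,\qquad C_h\to0,\qquad C_h^*\to0.
\end{align}
Write $B_h=\sqrt nA+E_n$, where $E_n\to h\dot A_{\theta_0}$ in norm. If $x_n$ and $B_hx_n$ are both bounded, then $Ax_n\to0$, and hence $x_n\to0$ weakly because $A$ is injective. For $x_n=S_hu$ we have $B_hx_n=C_h^*u$, and so
\[\|S_hu\|^2+\|C_h^*u\|^2=\ip{u}{x_n}\to0.\]
Next let $r_n:=R_hv$ and $x_n:=C_hv=B_h^*r_n$, so that $v=r_n+B_hx_n$. Again $x_n\to0$ weakly, whence $\mathsf Pr_n=\mathsf Pv-\mathsf PE_nx_n\to\mathsf Pv$ weakly. As $B_h^*r_n$ is bounded, $A^*r_n\to0$, and so $(I-\mathsf P)r_n\to0$ weakly. Thus $r_n\to\mathsf Pv$ weakly, and
\[\|r_n\|^2+\|x_n\|^2=\ip{v}{r_n}\to\|\mathsf Pv\|^2.\]
This forces $r_n\to\mathsf Pv$ and $x_n\to0$ in norm, which proves \eqref{eq:strong}.

\medskip\noindent\emph{Step 2: the local limit.}
The norms $\|\dot A_\theta C_h\|_1=\|C_h^*\dot A_\theta^*\|_1$ are bounded uniformly in $n$ and $h$. For fixed $h$ they tend to zero, by \eqref{eq:strong} and finite rank approximation of $\dot A_{\theta_0}$. By \eqref{eq:deriv} and dominated convergence, $D_n(h)\to0$ and $\mathbb E|U_n(h)|\to0$. Since $d_h\to h\dot K_{\theta_0}f_0$, \eqref{eq:Rb} gives $R_hb\to-h\tilde\ell$ and $C_hb\to u_0$. Inserting these limits in \eqref{eq:marginal}, we obtain for each $h$
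\begin{align}\label{eq:lan}
	\log\frac{m_n(h)}{m_n(0)}\to h\langle\dot W,\tilde\ell\rangle-\frac{h^2}2\|\tilde\ell\|^2\qquad\text{in probability}.
\end{align}

\noindent\emph{Step 3: the tails.}
The constants below do not depend on $n$ or $h\in I_n$. We have $F_n(0)\le\|u_0\|^2$ and
\[R_hb=b-B_hC_hb=\sqrt n\bigl(K_{\theta_0}f_0-K_\theta\Lambda^{1/2}C_hb\bigr).\]
So separation gives $F_n(h)\ge c^2h^2$. By \eqref{eq:deriv}, $|D_n(h)|\lesssim|h|$ and $\mathbb E|U_n'(h)|\lesssim1$. Hence
\[\mathbb E\sup_{h\in I_n}\frac{|U_n(h)|}{(1+|h|)^{7/4}}\le\int_{I_n}\frac{\mathbb E|U_n'(h)|}{(1+|h|)^{7/4}}\,dh\lesssim1.\]
By \eqref{eq:Rb} and \eqref{eq:deriv}, the vectors $R_hb$, $C_hb$ and $\partial_hR_hb$ have norms of order at most $1+|h|$. The Sobolev inequality on unit intervals gives, for large $n$,
\[\mathbb E\sup_{h\in I_n}\frac{V_n(h)^2}{(1+|h|)^{7/2}}\lesssim\int_{I_n}\frac{\mathbb EV_n(h)^2+\mathbb EV_n'(h)^2}{(1+|h|)^{7/2}}\,dh\lesssim1.\]
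Consequently there is a tight sequence $\xi_n$ such that
\[\frac{m_n(h)}{m_n(0)}\le\exp\Bigl(\xi_n(1+|h|)^{7/4}-\frac{c^2h^2}2\Bigr),\qquad h\in I_n.\]
We apply dominated convergence on the events $\{\xi_n+|\langle\dot W,\tilde\ell\rangle|\le M\}$ and let $M\to\infty$. If $q$ is the density of $\pi_\theta$, extended by zero, \eqref{eq:lan} then gives
\[\int_\RR\Bigl|q\Bigl(\theta_0+\frac h{\sqrt n}\Bigr)\frac{m_n(h)}{m_n(0)}-q(\theta_0)e^{h\langle\dot W,\tilde\ell\rangle-h^2\|\tilde\ell\|^2/2}\Bigr|\,dh\to0\]
in probability. Since $\|\tilde\ell\|\ge c$, normalising both functions proves the theorem.

\subsection{Proof of Proposition \ref{prop:disk}}

We use the notation of Section \ref{sec:abel} and the classical reduction to Abel equations for angular Fourier coefficients (see \cite{quinto}). Let $v(\phi):=(\cos\phi,\sin\phi)$ and $v^\perp:=v'(\phi)$. For $g\in H_2$ and $0<p<1$, let $g^\pm(p,\phi)$ be its value on the chord $pv+\RR v^\perp$ with direction $\pm v^\perp$. Fix $l\in\mathbb Z$ and $s_1<1$, and let $g^\pm_l$ be the $l$th Fourier coefficients in $\phi$, as functions of $\sigma$. The maps
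\[Eg:=\tfrac12(g^+_l+g_l^-),\qquad Og:=\tfrac1{2i}(g_l^+-g_l^-)\]
are bounded from $H_2$ to $L^2(0,s_1)$. Let $F(s)$ be the $l$th angular coefficient of $f$. With $t=\sqrt{\sigma-s}$ and $\beta=\arctan(t/p)$,
\begin{align*}
	EK_\theta^\chi f&=e^{-\theta\tau_*}\Ab_kF,&k&:=\cos(l\beta)\cosh(\theta\tau),\\
	OK_\theta^\chi f&=e^{-\theta\tau_*}\mathcal B_jF,&j&:=t^{-2}\sin(l\beta)\sinh(\theta\tau),
\end{align*}
where $\mathcal B_j$ is the Volterra operator with kernel $\sqrt{\sigma-s}\,j(\sigma,s)$. Call a kernel \emph{regular} if it is smooth on $0\le s\le\sigma\le s_1$ and entire in $\theta$, together with its derivatives. Both $k$ and $j$ are regular, with
\[k(s,s)=1,\qquad j(s,s)=\frac{l\theta\chi_0(1-s)}{\sqrt{1-s}}.\]
By \eqref{eq:abel}, $\Ab_k=\Ab M_k$ with $M_k$ invertible. So $EK^\chi_\theta f$ vanishes on an interval $[0,s]$ if and only if $F$ does. As $l$ and $s_1$ are arbitrary, $K_\theta^\chi$ is injective.

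The Neumann series shows that $M_k^{-1}-I$ has a regular kernel. Hence $\mathcal B_jM_k^{-1}=\mathcal B_{\tilde\jmath}$, where $\tilde\jmath$ is regular and equals $j$ on the diagonal. The kernel of $\mathcal B_{\tilde\jmath}\Ab$ is
\[J(\sigma,s)=(\sigma-s)\int_0^1\sqrt{\frac{1-z}z}\;\tilde\jmath(\sigma,s+z(\sigma-s))\,dz.\]
Let $\mathcal C_\theta$ be the Volterra operator with the regular kernel $-\partial_sJ/\pi$, whose diagonal is $j(s,s)/2$. Integration by parts gives $\mathcal B_{\tilde\jmath}\Ab=\mathcal C_\theta\Ab^2$. Since $\Ab$ has dense range, $\mathcal B_{\tilde\jmath}=\mathcal C_\theta\Ab$, that is, $\mathcal B_j=\mathcal C_\theta\Ab_k$. We obtain the consistency condition
\[(O-\mathcal T_\theta E)K_\theta^\chi=0,\qquad\mathcal T_\theta:=e^{-\theta\tau_*}\mathcal C_\theta e^{\theta\tau_*}.\]
With $G:=K^\chi_{\theta_0}f_0$ and $\mathcal U_\theta:=(\mathcal T_\theta-\mathcal T_{\theta_0})/(\theta-\theta_0)$, which is entire in $\theta$, it implies
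\[(O-\mathcal T_\theta E)(K_\theta^\chi f-G)=(\theta-\theta_0)\,\mathcal U_\theta EG.\]
Separation on compact sets follows once $\mathcal U_\theta EG\ne0$ for every $\theta$.

Choose $l\ne0$ for which the coefficient $F_0$ of $f_0$ is nonzero. Let $s_0:=\min\supp F_0$ and take $s_1\in(s_0,1)$. The kernel of $\mathcal U_\theta$ has diagonal $l\chi_0(1-s)/(2\sqrt{1-s})$. This is nonzero near $s_0$, because the circle $|x|^2=1-s_0$ meets $\supp f_0$. The $\sigma$-derivative of the kernel is $O(\sigma^{-1/2})$, and $EG=0$ on $[0,s_0]$. If $\mathcal U_\theta EG=0$, differentiation therefore gives
\[|EG(\sigma)|\lesssim\sigma^{-1/2}\int_{s_0}^\sigma|EG(s)|\,ds\]
almost everywhere on some interval $(s_0,s_0+\varepsilon)$. By Gronwall's inequality $EG$ vanishes on $[0,s_0+\varepsilon]$. So does $F_0$, contrary to the choice of $s_0$.

\subsection{Proof of Proposition \ref{prop:float}}

Suppose that separation fails on a compact $\Theta\subset\RR$. Then it fails on every neighbourhood of some $\theta_1\in\Theta$. Fix $\lambda>|\theta_1|$, let $v=v(\phi)$ be as above, and for real $\theta$ near $\theta_1$ put $\omega_\pm:=v(\phi\pm\arccos(\theta/\lambda))$, so that $\lambda v\cdot\omega_\pm=\theta$. The operators
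\[\mathcal M_\theta g(\phi):=\sum_\pm\pm\int_{\partial\Omega}e^{\lambda v\cdot y}g(y,\omega_\pm)\,(\omega_\pm\cdot\nu)_+\,dy\]
are uniformly bounded from $H_2$ to $L^2(0,2\pi)$. By \eqref{eq:laplace}, $\mathcal M_\theta K_\theta=0$ and
\[\mathcal M_\theta K_{\theta_0}f_0(\phi)=(\theta-\theta_0)\int_\Omega f_0(x)e^{\lambda v\cdot x}\int_{\ell(x,\omega_-)}^{\ell(x,\omega_+)}e^{(\theta-\theta_0)t}\,dt\,dx.\]
The double integral is continuous in $(\theta,\phi)$. At $\theta=\theta_1$ it must vanish for all $\phi$, as otherwise \eqref{eq:sep} would hold near $\theta_1$.

Let $C$ be the convex hull of $\supp f_0$ and let $p(\phi)$ be its support function. For almost every $\phi$ the supporting line $x\cdot v=p(\phi)$ meets $C$ in a single point $x_\phi$, and $p'(\phi)=x_\phi\cdot v^\perp$. As $\lambda\to\infty$, the probability measures proportional to $f_0e^{\lambda v\cdot x}dx$ converge to the point mass at $x_\phi$, and $\omega_\pm\to\pm v^\perp$. Hence $\ell(x_\phi,v^\perp)=\ell(x_\phi,-v^\perp)$. So $x_\phi$ is the midpoint of the chord $\{pv+tv^\perp:t_-<t<t_+\}$ in which the line meets $\Omega$. The area of $\{x\in\Omega:x\cdot v>p(\phi)\}$ is a Lipschitz function of $\phi$, and its derivative is
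\[\int_{t_-}^{t_+}\bigl(t-p'(\phi)\bigr)\,dt=0\]
almost everywhere. The area is therefore constant.

\end{document}
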